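# Lazy Underdamped Langevin with a Polynomially Optimal Guarantee for Every Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We sample from $p(\mathrm dx)\propto\exp(-\frac m2\|x\|^2-f(x))\,\mathrm dx$, where $f$ is convex and $\nabla^2f\preceq H$. Liu, Fang and Zhang bounded the cost of this task by a polynomial in $\mathrm{tr}(H)/m$ and the condition number. We show that the large eigenvalues of $H$ only need to be counted, because their size enters logarithmically.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H/m$, and let $\tau_k=\sum_{i>k}\lambda_i$. For every $k$ and every fixed $\eta>0$, total variation error $\epsilon$ is reached from a cold start with
$$\widetilde{\mathcal O}\Big((1+\lambda_{k+1})\big(k^2+((1+\tau_k)/\epsilon)^{\eta}\big)\Big)$$
expected first-order queries. For every $H$, this determines the complexity at constant accuracy up to a fourth power and a subpolynomial factor. The main ingredient is a sampler that does not know $H$ and makes $\widetilde{\mathcal O}((1+\log\det(I+H/m))^2)$ queries. Both results have Wasserstein versions.

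## 1 Introduction

Bayesian inference with a Gaussian prior and a log-concave likelihood calls for samples from
$$p(\mathrm dx)\propto e^{-U(x)}\mathrm dx,\qquad U(x)=\tfrac m2\|x\|^2+f(x),\qquad x\in\mathbb R^d.\tag{1.1}$$
The data usually constrain few directions, so $d$ overstates the difficulty. Freund et al. [2022] and Liu et al. [2023] therefore work with a matrix $H\succeq\nabla^2f$. Write $\kappa=1+\|H\|/m$ and $\tau=\mathrm{tr}(H)/m$. With the mode at the origin, Theorem 4.2 of Liu et al. [2023] reaches $\sqrt m\,W_2\le\epsilon$ in
$$\widetilde{\mathcal O}\big(\kappa^2+\kappa\,\tau^{1/3}\epsilon^{-2/3}\big)\tag{1.2}$$
gradient queries. Later work has lowered these exponents, but the general bounds we know remain polynomial in $\kappa$ or in $d$. A single well-identified parameter is enough to make $\kappa$ and $\tau$ large. This leaves a basic question.

> *Which feature of the spectrum of $H$ determines the cost of sampling?*

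Up to a polynomial, the answer is the point where the sequence $\sqrt{1+\lambda_k}$ crosses the line $k$:
$$\rho(H)=\max_{1\le k\le d}\min\big\{k,\sqrt{1+\lambda_k}\big\}.$$

**Table 1.** Query bounds up to logarithmic factors, with the mode at the origin. The first row is in $W_2$ and the others are in total variation. The last column takes $k$ eigenvalues of order $\kappa$, all others at most $1$, and constant accuracy.

| Method | Queries | Spiked spectrum |
|---|---|---|
| Liu et al. [2023] | $\kappa^2+\kappa\tau^{1/3}\epsilon^{-2/3}$ | $\ge\kappa^2$ |
| Chen et al. [2026a] | $\kappa^{2/3}d^{1/3}$ | $\ge\kappa^{2/3}$ |
| Chen et al. [2026b], Yuan et al. [2026] (warm start) | $\kappa^{1/2}d^{1/4}$ | $\ge\kappa^{1/2}$ |
| Guo et al. [2026] | $\kappa(d+\kappa+1/\epsilon)^\eta$ | $\ge\kappa$ |
| **Theorem 4.2** ($H$ unknown) | $(1+\log\det(I+H/m))^2$ | $(k+\tau_k)^2$ |
| **Theorem 4.1** | $(1+\lambda_{k+1})(k^2+((1+\tau_k)/\epsilon)^\eta)$ | $k^2+\tau_k^\eta$ |

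Our contributions are the following.

(A) We design a randomized rounding method and a lazy underdamped Langevin process. Together they sample at a cost quadratic in $\log\det(I+H/m)$, including the cost of finding the mode.

(B) We combine them with a sampler for the small eigenvalues. The resulting bound improves (1.2) for every spectrum and is polynomially optimal for every spectrum.

## 2 Related works

**Trace-dependent rates.** Freund et al. [2022] treat overdamped dynamics. Liu et al. [2023] treat randomized underdamped dynamics, and Zhang et al. [2026] obtain KL guarantees.

**Dimension and conditioning.** OpenAI [2026] proved that well-conditioned targets need only $d^{o(1)}$ queries. Guo et al. [2026] extended this to general condition number and accuracy. We use their theorem as a black box, and the case $k=0$ of Theorem 4.1 is essentially that theorem combined with a truncation.

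Geometric samplers depend logarithmically on conditioning and polynomially on $d$. The closest is that of Liu et al. [2026], who use reflected dynamics in their work on isotropic rounding. We claim no new exponent for the case where all $d$ eigenvalues are large.

**Borrowed ideas.**

- Splitting off the informed directions, and bounding the remainder by a log-Sobolev inequality, come from likelihood-informed subspace methods [Cui et al., 2016, Zahm et al., 2022].
- The epigraph lifting and the cooling schedule follow Cousins and Vempala [2018] and Kook and Vempala [2025].
- The rounding update is inspired by the shallow-cut ellipsoid method [Grötschel et al., 1988] and by Stein's identity, as used in Gaussian variational inference.
- The Girsanov comparison follows Dalalyan [2017].
- Lemma 5.3 adapts the transport argument of Ascolani et al. [2024]. Its auxiliary variable is that of the proximal sampler [Lee et al., 2021].

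## 3 Preliminary and problem setup

### 3.1 Notations

The standard Gaussian measure is $\gamma$, and $\|x\|_N^2=x^\top Nx$. For a subspace $S$, the projections onto $S$ and $S^\perp$ are $P_S$ and $P_S^\perp$. The letter $C$ and the constant $c$ in exponents are universal.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H/m$, and put $\lambda_{d+1}=0$. Define
$$\tau_k=\sum_{i>k}\lambda_i,\qquad \Gamma=1+\sum_i\log(1+\lambda_i),\qquad G_0=\frac{\|\nabla f(0)\|}{\sqrt m},\qquad \Xi=2+\tau+G_0 .$$
The notation $\widetilde{\mathcal O}$ hides fixed powers of $\log(\Xi/\epsilon)$ and constants depending on $\eta$. It hides no dependence on $d$.

### 3.2 Sampling problem

**Assumption 3.1.** $f\in\mathcal C^2$ and $0\preceq\nabla^2f(x)\preceq H$ for all $x$.

This is the setting of Liu et al. [2023]. If also $\nabla^2f\preceq LI$, then $2LH(H+LI)^{-1}$ is another valid bound. So our $\kappa$ and $\tau$ can be taken at most twice theirs.

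A query returns $f(x)$ and $\nabla f(x)$. As in OpenAI [2026], only queries are counted. In particular, solving a stochastic differential equation with known coefficients is free. We rescale so that $m=1$ in all algorithms and proofs.

### 3.3 Example: ridge separable functions

Let $f(x)=\frac1n\sum_i\sigma_i(a_i^\top x)$ with $0\le\sigma_i''\le L_0$. Then $H=\frac{L_0}n\sum_ia_ia_i^\top$ is available from the data. For a posterior, $L_0$ grows with the sample size. The number $\kappa$ grows in proportion, whereas $\Gamma$ grows polylogarithmically if the data spectrum decays geometrically.

### 3.4 Preliminary

We use three results from the literature.

**Fact 3.2** [Cao et al., 2023, Theorem 1]. Let $V\in\mathcal C^2$ be $\beta$-strongly convex, with $\|\nabla^2V\|\le M(1+\|\nabla V\|)$ for some finite $M$. Let $\nu\propto e^{-V}$. Along
$$\mathrm dz_t=v_t\,\mathrm dt,\qquad \mathrm dv_t=-\nabla V(z_t)\,\mathrm dt-\sqrt\beta\,v_t\,\mathrm dt+(4\beta)^{1/4}\mathrm dB_t,\tag{3.1}$$
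the $\chi^2$ divergence from $\nu\otimes\gamma$ is at most $Ce^{-c\sqrt\beta t}$ times its initial value. The constants do not depend on $M$ or the dimension.

**Fact 3.3** [Guo et al., 2026, Theorem 1, special case]. Let $V\in\mathcal C^2(\mathbb R^n)$ with $I\preceq\nabla^2V\preceq2I$. For all $\eta>0$ and $\delta<1/4$, the law $\propto e^{-V}$ can be sampled to total variation $\delta$ with $C_\eta(n+1/\delta+\|\nabla V(0)\|^2)^\eta$ gradient queries.

**Fact 3.4** [Chewi et al., 2024]. There is a universal $\epsilon_0>0$ with the following property. Sampling centered Gaussians on $\mathbb R^n$ with precision between $I$ and $\kappa I$ to total variation $\epsilon_0$ takes $\Omega(\min\{n,\sqrt\kappa\})$ queries, once this minimum exceeds a constant.

We also use Prékopa's theorem, displacement convexity of entropy, and the concentration, log-Sobolev and Talagrand inequalities for strongly log-concave laws.

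Finally, if $F\ge0$ and $0\preceq\nabla^2F\preceq N$, then
$$\langle\nabla F(x),u\rangle^2\le2F(x)\|u\|_N^2,\qquad \|\nabla F(x)-\nabla F(y)\|\le\|N\|^{1/2}\|x-y\|_N.\tag{3.2}$$
The first bound holds because $0\le F(x)+t\langle\nabla F(x),u\rangle+\frac{t^2}2\|u\|_N^2$ for all $t$. The second follows by integrating the Hessian and does not need $F\ge0$.

## 4 Lazy underdamped Langevin algorithm

For a large universal constant $C_*$, set
$$\ell=\lceil C_*\log(2\kappa\Gamma/\epsilon)\rceil,\quad \Lambda=800(\Gamma+\ell),\quad R=\ell^2\Lambda,\quad \theta=\frac1{\ell R},\quad \zeta=2^{-\ell}.$$

**Centering.** Lemma C.1 finds $x_0$ with $\|\nabla U(x_0)\|\le\epsilon/2$. Define
$$F(x)=f(x_0+x)-f(x_0)-\langle\nabla f(x_0),x\rangle,\qquad \pi\propto e^{-F}\gamma .$$
The translate of $p$ by $-x_0$ is a linear tilt of $\pi$ by $\nabla U(x_0)$. By the log-Sobolev and Pinsker inequalities, the two are within $\epsilon/4$ in total variation. Since $0\le F\le\frac12\|x\|_H^2$,
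$$\pi\le e^{\Gamma/2-F}\gamma.\tag{4.1}$$

**Rounding.** We maintain a subspace $S$, a center $c\in S$, and an invertible matrix $A$ that preserves $S$ and is the identity on $S^\perp$. Write $\phi_S(x)=F(x)+\frac12\|P_Sx\|^2$.

> **Algorithm 1 (oblique rounding).** Start with $S=\{0\}$, $c=0$, $A=I$, $n=0$. In each round, draw $Z\sim\mathcal N(0,4I)$ and query $q=c+AZ$.
>
> 1. If $\phi_S(q)\le\Lambda$, the round is a *pass*. Stop after $\ell$ consecutive passes.
> 2. Otherwise, if $\|P_S^\perp\nabla F(q)\|^2>8\phi_S(q)$, *enlarge* $S$ by $\nabla F(q)$.
> 3. Otherwise *cut*. Let $g$ be the unit vector along $A^\top P_S\nabla\phi_S(q)$. Put $b=\max\{0,\langle g,Z\rangle\}$ and $w=g+\mathbf 1_{b>0}P_SZ$. Update, in this order,
> $$A\leftarrow A(I+\theta wg^\top)^{-1},\qquad c\leftarrow c-2Ag,\qquad n\leftarrow n+1+b.$$
>
> Abort if $g$ is undefined or $n>R^2/32$.

**Lifting.** Put $\Phi(u)=\phi_S(c+Au)$. For $z=(u,s)\in\mathbb R^{d+1}$, define
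$$h(z)=\Phi(u)/\Lambda-3-s,\qquad \mathcal K=\{h\le0\},\qquad r(z)^2=\|P_Su\|^2+s^2 .$$
Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(t)=3t^2-2t^3$ on $[0,1]$ and $\psi'=1$ afterwards. Define $\nu_{\alpha,\beta}\propto e^{-V}$ by
$$V=W+\psi(h/\zeta),\qquad W=\alpha s+\tfrac\beta2r^2+\tfrac12\|P_S^\perp u\|^2 .\tag{4.2}$$
The quadratic $W$ is known. The unknown function acts only through a steep wall around the convex set $\mathcal K$.

**A lazy stage.** Given $z_0$, draw $v_0\sim\gamma$ and run until time $T=\ell/\sqrt\beta$. At each check time $t_i$, beginning with $t_0=0$, do the following.

1. Compute the tangent affine function $\hat h_i$ of $h$ at $z_{t_i}$.
2. Let $\delta_i$ be the largest $\delta\in\{\frac12,\frac14,\dots,2\zeta\}$ with $z_{t_i}/(1-\delta)\in\mathcal K$. If there is none, let $\delta_i=\zeta$.
3. Until $t_{i+1}=t_i+\delta_i/(4\ell)$, follow (3.1) with potential $W+\psi(\hat h_i/\zeta)$.

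Each check uses at most $\ell$ queries.

> **Algorithm 2 (lazy underdamped Langevin).**
>
> 1. Center, and run Algorithm 1.
> 2. Sample $z\sim\nu_{0,1}$ by rejection from $\gamma$.
> 3. Raise $\alpha$ from $0$ to $\Lambda$ by $\alpha\leftarrow\min\{\Lambda,\alpha+1/\ell\}$. Then lower $\beta$ from $1$ to $R^{-2}$ by $\beta\leftarrow\max\{R^{-2},\beta-\sqrt\beta/(R\ell)\}$. Run one lazy stage after each change.
> 4. With probability $\mathbf 1_{r\le R}\,e^{(r^2/R^2-1)/2}$, output $x_0+c+Au$. Otherwise return to step 2.
>
> Abort after $\ell$ attempts, or at the query cap given in Appendix B.2. An aborted run outputs $0$.

**Splitting the spectrum.** When $H$ is known, write $x=(x^1,x^2)$, where $x^1$ holds the top $k$ eigendirections. Let $\bar\lambda=1+\lambda_{k+1}$.

> **Algorithm 3.** Draw $x^2\sim\gamma$. Repeat the following sweep $\lceil2\bar\lambda\log(16\Xi^2/\epsilon^2)\rceil$ times.
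>
> 1. Sample $x^1\sim p(\cdot\mid x^2)$ by Algorithm 2.
> 2. Sample $\omega\sim\mathcal N(x^2,I/\bar\lambda)$.
> 3. Sample $x^2$ from the density $\propto\exp(-U(x^1,x^2)-\frac{\bar\lambda}2\|x^2-\omega\|^2)$ by Lemma C.3.
>
> Perform step 1 once more and output $x$. Empty blocks are skipped.

### 4.1 Main theorem

**Theorem 4.1 (Main theorem).** Let Assumption 3.1 hold with $H$ known. For all $\eta>0$, $0\le k\le d$ and $\epsilon\in(0,1/4)$, Algorithm 3 outputs a sample within total variation $\epsilon$ of $p$. Its expected number of queries is
$$\widetilde{\mathcal O}\Big((1+\lambda_{k+1})\big(k^2+((1+\tau_k)/\epsilon)^\eta\big)\Big).$$
With $\Xi$ in place of $1+\tau_k$, the same bound suffices for $\sqrt m\,W_2\le\epsilon$.

**Theorem 4.2.** Let Assumption 3.1 hold and let $\epsilon\in(0,1/4)$. Given only $m$, $\kappa$ and $\Gamma$, Algorithm 2 outputs a sample within total variation $\epsilon$ of $p$ using $\widetilde{\mathcal O}(\Gamma^2)$ expected queries. The same bound suffices for $\sqrt m\,W_2\le\epsilon$, with an extra factor $\mathrm{polylog}(d)$ if $H$ is unknown.

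**Corollary 4.3.** Let $Q(H)$ be the least worst-case expected number of queries that achieves total variation $\min\{\epsilon_0/2,1/20\}$ over all $f$ satisfying Assumption 3.1 and $\nabla f(0)=0$. For every $H$ and every $\eta>0$,
$$\rho(H)/C\ \le\ 1+Q(H)\ \le\ C_\eta\,\rho(H)^4(1+\tau)^\eta .$$

**Corollary 4.4.** Let $\kappa_0\ge2$. If $\lambda_i\le\kappa_0e^{-ai}$ for a fixed $a>0$, Algorithm 2 uses $\mathrm{polylog}((\kappa_0+G_0)/\epsilon)$ expected queries. If $\lambda_i\le\kappa_0i^{-a}$ for a fixed $a>1$, it uses $\widetilde{\mathcal O}(\kappa_0^{2/a})$.

**Discussion.** The choice $k=0$ already improves (1.2). The new regime is $k>0$. For geometric decay, the dependence on $\kappa$ drops from polynomial to polylogarithmic. For polynomial decay with $a>4$, it falls below the rate $\sqrt\kappa$ of accelerated methods.

The factor $(1+\tau)^\eta$ cannot be replaced by a polylogarithm. At $H=mI$, Zhou and Suzuki [2026] prove a lower bound of $\exp(\Omega(\log^{1/3}d))$.

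The results have three limitations. They use function values as well as gradients. Theorem 4.1 uses the eigenvectors of $H$. Finally, the exponent of $\rho(H)$ is only located between $1$ and $4$, and for flat or slowly decaying spectra other rows of Table 1 can be smaller.

## 5 Intuition

Call a quantity *poly* if it is at most $C(\kappa\Gamma\ell/\epsilon)^C$. Call it *negligible* if it is at most $\mathrm{poly}\cdot e^{-c\ell}$. The constants here do not depend on $C_*$. We fix $C_*$ last, so that each of the finitely many negligible bounds below is at most $\epsilon/100$.

**Oblique cuts give a radius linear in $\Gamma$.** A failed probe yields a hyperplane at distance up to $b$ from the center, and $b$ can be of order $\sqrt\Gamma$. Such a cut is too shallow for the usual ellipsoid update at radius $R$. Stretching along the probe $Z$ gains a log-determinant proportional to $1+b$. The squared norm of a typical sample also grows by at most a multiple of $1+b$. The two effects therefore balance at every depth.

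**Lemma 5.1.** Algorithm 1 makes $\widetilde{\mathcal O}(\Gamma^2)$ queries, and $\dim S\le\Gamma$ always. Except with negligible probability, it does not abort and its output satisfies:

(R1) $\gamma\{u:\Phi(2u)\le\Lambda\}\ge0.9$.

(R2) For $X\sim\pi$ and $u=A^{-1}(X-c)$, we have $\Phi(u)\le\Lambda$ and $\|P_Su\|^2\le R^2/2$, except with negligible probability.

**A steep wall can be simulated lazily.** By (R1), the particle needs about $\Gamma$ checks per unit time. Near the wall, checks are $O(\zeta)$ apart, so the tangent function has error $O(\zeta^2)$. This cancels the curvature $\zeta^{-2}$ of the wall. The force error thus stays bounded as $\zeta\to0$, while the time spent in the wall vanishes.

**Lemma 5.2.** Assume (R1), $\alpha\in[0,\Lambda]$ and $\beta\in[R^{-2},1]$. Let the law of $z_0$ be at most $C\nu_{\alpha,\beta}$. The path of a lazy stage is within negligible total variation of the path of (3.1). Along the latter path, the check rule makes $\mathcal O(T\Lambda\ell^4)$ expected queries, and $z_T$ is within negligible total variation of $\nu_{\alpha,\beta}$.

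The whole schedule lasts for time $\widetilde{\mathcal O}(R)$, which gives $\widetilde{\mathcal O}(\Gamma^2)$ queries.

**Only the smoother block limits the sweeps.** Alternating minimization needs smoothness in just one block. The same is true for sampling.

**Lemma 5.3.** An exact sweep of Algorithm 3 multiplies the KL divergence of $x^2$ from its marginal under $p$ by at most $1-1/(2\bar\lambda)$.

## 6 Conclusion

Under a fixed Hessian bound, the cost of sampling is polynomially equivalent to $\rho(H)$, up to a factor subpolynomial in the trace. Two questions remain open here: the exact exponent of $\rho(H)$, and whether $\widetilde{\mathcal O}(\Gamma)$ queries suffice.

## A Simulation of the lazy process

**Proof of Lemma 5.2.** Write $\nu=\nu_{\alpha,\beta}$. We use the gauge $G$, the seminorm $\|\cdot\|_{\mathcal K}$, the matrix $\widetilde H$ and the number $K=\Lambda\ell$ of Lemma D.1.

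All expectations refer to the exact process (3.1), with check times computed from its path. Its law at each time is at most $C\,\nu\otimes\gamma$. The claim about $z_T$ follows from Fact 3.2 and Lemma D.1(iv).

*A speed bound.* Let
$$\mathcal E=\Big\{\int_0^T(\|v_t\|_{\mathcal K}-\ell)_+\,\mathrm dt\le\zeta/4\Big\}.$$
By Lemma D.1(i) and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le CT\zeta^{-1}e^{-(\ell-1)^2/2}\le\zeta^{20}.$$
On $\mathcal E$, sublinearity of $G$ gives $|G(z_t)-G(z_{t_i})|\le\delta_i/2$ for $t\in[t_i,t_{i+1}]$. The check rule gives $1-G(z_{t_i})\le2\delta_i$. It also gives $G(z_{t_i})\le1-\delta_i$ whenever $\delta_i>\zeta$. Hence, on $\mathcal E$,
$$\delta_i\ge\max\{\zeta,(1-G(z_t))/3\},\qquad z_t\notin\mathcal K\ \Rightarrow\ \delta_i=\zeta.\tag{A.1}$$

*Number of checks.* There are at most $1+\int_0^T4\ell\,\mathrm dt/\delta_{i(t)}$ checks, where $i(t)$ is the last check before $t$. Lemma D.1(ii) and a sum over dyadic scales give
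$$\mathbb E_\nu\frac1{\max\{\zeta,(1-G)/3\}}\le CK\ell .$$
The event $\mathcal E^c$ contributes at most $4\ell T\zeta^{19}$. So the expected number of checks is $\mathcal O(TK\ell^2)$, and the expected number of queries is $\mathcal O(T\Lambda\ell^4)$.

*Simulation error.* Let $e_t$ be the difference between the exact and lazy forces. Convexity gives $\hat h_i\le h$, so $e_t=0$ when $z_t\in\mathcal K$.

Put $\Delta=\|u_t-u_{t_i}\|_{\widetilde H}$. At $z_t$ we have $|h-\hat h_i|\le\Delta^2/2$ and $\|\nabla h-\nabla\hat h_i\|\le\|\widetilde H\|^{1/2}\Delta$. Since $0\le\psi'\le1$ and $0\le\psi''\le2$,
$$\|e_t\|\le\mathbf 1_{z_t\notin\mathcal K}\Big((\Delta/\zeta)^2\|\nabla h(z_t)\|+\|\widetilde H\|^{1/2}\Delta/\zeta\Big).$$
Let $J_a=a^{-1}\int_{(t-a)_+}^t\|\dot u_{t'}\|_{\widetilde H}\,\mathrm dt'$. By Minkowski's inequality and Lemma D.1(iii), every fixed moment of $J_a$ is poly, uniformly in $a$.

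We always have $\Delta\le J_1$. On $\mathcal E\cap\{z_t\notin\mathcal K\}$, (A.1) gives $\Delta\le\zeta J_\zeta$. Cauchy–Schwarz and Lemma D.1(ii)–(iii) now give
$$\mathbb E\|e_t\|^2\le\mathrm{poly}\cdot\big(\nu(\mathcal K^c)^{1/2}+\zeta^{-4}\,\mathbb P(\mathcal E^c)^{1/2}\big)\le\mathrm{poly}\cdot\zeta^{1/2}.$$
Between checks the lazy equation has Lipschitz coefficients, so its solution is unique. By Girsanov's theorem with the usual localization, the KL divergence of the exact path law from the lazy one is at most $(4\sqrt\beta)^{-1}\int_0^T\mathbb E\|e_t\|^2\mathrm dt$. This is negligible, and Pinsker's inequality finishes the proof. ∎

## B Proof of the main theorem

### B.1 Contractive lemma

**Proof of Lemma 5.3.** Write $y=x^2$ and $a=(x^1,\omega)$. An exact sweep is the two-block Gibbs sampler for the probability density $\Pi=e^{-V}$, where
$$V(a,y)=U(x^1,y)+\tfrac{\bar\lambda}2\|y-\omega\|^2+\text{const}.$$
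Here $\nabla_{yy}^2V\preceq MI$ with $M=2\bar\lambda$. The marginal $\Pi_y=e^{-\bar V}$ is that of $p$. By Prékopa's theorem $\bar V$ is $1$-strongly convex, and $\nabla\bar V(y)=\mathbb E_\Pi[\nabla_yV\mid y]$.

Let $y\sim\mu$ with $D=\mathrm{KL}(\mu\|\Pi_y)<\infty$, and let $a\sim\Pi(\cdot\mid y)$. Let $\mathsf T$ be the Brenier map from $\mu$ to $\Pi_y$. Put $t=1/M$, $y_t=y+t(\mathsf Ty-y)$ and $\mathcal W^2=\mathbb E\|\mathsf Ty-y\|^2$. Then
$$
\begin{aligned}
\mathbb E[V(a,y_t)-V(a,y)]&\le t\,\mathbb E\langle\nabla\bar V(y),\mathsf Ty-y\rangle+\tfrac12Mt^2\mathcal W^2\\
&\le t\,\big(\mathbb E_{\Pi_y}\bar V-\mathbb E_\mu\bar V\big).
\end{aligned}
$$
Write $\mathcal H(\mu)=\int\mu\log\mu$. Displacement convexity gives
$$\mathcal H(\mathrm{Law}(y_t))-\mathcal H(\mu)\le t\,(\mathcal H(\Pi_y)-\mathcal H(\mu)).$$
The map $y\mapsto y_t$ is injective, so replacing $y$ by $y_t$ leaves the conditional entropy of $a$ unchanged. Adding the two bounds gives
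$$\mathrm{KL}(\mathrm{Law}(a,y_t)\|\Pi)\le D-tD.$$
By data processing, the law of $a$, and then the law of the next $y$, satisfy the same bound against their marginals under $\Pi$. ∎

### B.2 Proof of Theorem 4.2

Centering and rounding cost $\widetilde{\mathcal O}(\Gamma^2)$ queries by Lemmas C.1 and 5.1. Fix an output satisfying (R1) and (R2).

*The final law.* Substitute $s=\Phi(u)/\Lambda-3-h$ in (4.2). Under $\nu_{\Lambda,0}$, the variables $u$ and $h$ are independent, and $c+Au\sim\pi$. The variable $h$ has density $\propto e^{\Lambda h-\psi(h/\zeta)}$, so $|h|\le1$ except with negligible probability. With (R2), this shows that $\nu_{\Lambda,0}(r>R)$ is negligible.

Tilting by $e^{-\beta r^2/2}$ only increases the probability of $\{r\le R\}$. Hence $r$ has a median $\bar r\le R$ under every $\nu_{\Lambda,\beta}$. Applied to $\nu_{\Lambda,R^{-2}}$, step 4 accepts with probability at least $0.3$. The accepted law is $\nu_{\Lambda,0}(\cdot\mid r\le R)$.

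*Consecutive laws overlap.* Let $\nu'$ precede $\nu\propto e^{-\chi}\nu'$ in the schedule, and let $\beta$ be the parameter of $\nu'$. In an $\alpha$-step put $\xi=s-\mathrm{med}_{\nu'}(s)$. In a $\beta$-step put $\xi=\sqrt\beta(r-\bar r)$. Since $\nu'$ is $\beta$-strongly log-concave, $\nu'(|\xi|>t)\le2e^{-t^2/2}$.

Shift $\chi$ by a constant so that it vanishes at $\xi=0$. In an $\alpha$-step, $|\chi|\le|\xi|/\ell$. In a $\beta$-step,
$$|\chi|\le\frac{\sqrt\beta}{2R\ell}\Big(\frac{2R|\xi|}{\sqrt\beta}+\frac{\xi^2}\beta\Big)\le\frac{1+\xi^2}\ell .$$
Thus $\mathbb E_{\nu'}e^{-\chi}\le C$, and $\mathrm d\nu'/\mathrm d\nu\le C$ on $\{\xi^2\le\ell\}$. So $\nu'$ is within negligible total variation of a law bounded by $C\nu$.

*Accuracy.* Step 2 is exact, and it accepts with probability at least $3/4$ by (D.1). Apply Lemma 5.2 inductively over the stages, whose number is poly. Each stage's path is within negligible total variation of an exact path with a $C$-warm start. Its endpoint is within negligible total variation of its target. Without a query cap, the output error is therefore $\epsilon/4$ plus a negligible term.

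*Cost.* There are at most $\Lambda\ell+1$ $\alpha$-steps. Each $\beta$-step except the last lowers $\sqrt\beta$ by at least $1/(2R\ell)$, so $\sum\beta^{-1/2}=\mathcal O(R\ell\log R)$ over these steps. The total running time is $\widetilde{\mathcal O}(\Gamma)$.

By Lemma 5.2, the expected query counts of the exact paths and of step 2 sum, over all $\ell$ attempts, to at most an explicit $\bar Q=\widetilde{\mathcal O}(\Gamma^2)$. Cap the queries made after step 1 at $100\bar Q/\epsilon$.

The cap is poly, and a stage's query count is a function of its path. So passing from exact to lazy paths changes the expected capped count negligibly, leaving it at most $2\bar Q$. By Markov's inequality, the cap is reached with probability at most $\epsilon/50$. A failed rounding contributes negligibly to both cost and error.

The Wasserstein claim follows from Lemma E.1. ∎

### B.3 Proof of Theorem 4.1

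The log-Sobolev inequality for $p$ and (3.2) give
$$\mathrm{KL}(\gamma\|p)\le\tfrac12\mathbb E_\gamma\|\nabla f\|^2\le G_0^2+\tau^2\le\Xi^2 .$$
Let $n$ be the number of sweeps. By Lemma 5.3 and Pinsker's inequality, the exact algorithm has error at most $\epsilon/4$.

Implement each conditional draw to accuracy $\delta=\epsilon/(8n+4)$. The implemented and exact runs can then be coupled to agree with probability at least $1-\epsilon/4$.

In step 1, Theorem 4.2 applies with $\Gamma\le1+\min\{k\log\kappa,\tau\}$ and initial gradient at most $\|\nabla f(0,x^2)\|$.

In step 3, translate by $\omega'=\bar\lambda\omega/(1+\bar\lambda)$ and rescale by $\sqrt{1+\bar\lambda}$. Lemma C.3 then applies with $N\preceq I$, $\mathrm{tr}N\le\tau_k$ and initial gradient at most $\|\nabla f(x^1,\omega')\|$.

It remains to bound these initial gradients. In the exact run, the law of $x$ after step 1 has KL divergence at most $\Xi^2$ from $p$. By Talagrand's inequality it is within $3\Xi$ of $\gamma$ in $W_2$, so $\mathbb E\|x\|_H^2\le C\Xi^3$. Since $H$ is block diagonal, (3.2) bounds the second moments of both gradients by $C\Xi^4$.

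We let Algorithm 3 abort if either gradient exceeds $(\Xi n/\epsilon)^C$. In the exact run this has probability at most $\epsilon/4$, so the total error is at most $\epsilon$.

Each sweep now costs $\widetilde{\mathcal O}(k^2+((1+\tau_k)/\delta)^\eta)$ expected queries. We have $n=\widetilde{\mathcal O}(\bar\lambda)$ and $\bar\lambda\le1+\tau_k$, so halving $\eta$ gives the stated bound. For $W_2$, apply Lemma E.1 and reduce $\eta$ by another constant factor. ∎

### B.4 Proofs of the corollaries

For the upper bound in Corollary 4.3, take $k=\lfloor\rho(H)\rfloor$. Then $1+\lambda_{k+1}\le\rho(H)^2$, and Theorem 4.1 applies.

For the lower bound, let $k$ attain the maximum in $\rho(H)$. Every $f(x)=\frac12\|x^1\|_N^2$ with $0\preceq N\preceq\lambda_kI$ satisfies Assumption 3.1. Stopping a sampler after $2Q(H)/\epsilon_0$ queries adds at most $\epsilon_0/2$ to its error. Now apply Fact 3.4.

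Corollary 4.4 follows from Theorem 4.2, since $\Gamma=\mathcal O(\log^2\kappa_0)$ in the first case and $\Gamma=\mathcal O(\kappa_0^{1/a})$ in the second. ∎

## C Supporting lemmas

### C.1 Finding the center

**Lemma C.1.** A point with $\|\nabla U\|\le\epsilon$ can be found with $\widetilde{\mathcal O}(\Gamma^2)$ queries, without knowing $H$.

*Proof.* Let $\delta=\epsilon/20$ and $S_0=\{0\}$. Let $x_j^\circ$ minimize $U$ on $S_j$. Strong convexity gives $\|x_j^\circ\|\le G_0$.

The center-of-gravity method finds $x_j\in S_j$ within $\delta/\kappa$ of $x_j^\circ$ using $\widetilde{\mathcal O}(j)$ queries. Stop if $\|\nabla U(x_j)\|\le\epsilon$. Otherwise let $S_{j+1}=S_j+\mathbb R\nabla U(x_j)$.

Put $g_j^\circ=\nabla U(x_j^\circ)\perp S_j$ and $g_j=P_{S_j}^\perp\nabla U(x_j)$. The $g_j$ are pairwise orthogonal, and $\|g_j-g_j^\circ\|\le\delta$. Let $\Delta_j=U(x_j^\circ)-\min U$. Before stopping, $\|g_j\|\ge\epsilon-\delta$ and $\Delta_j\ge\epsilon^2/(4\kappa)$. Since $\Delta_0\le G_0^2/2$, only $\widetilde{\mathcal O}(1)$ indices have $\Delta_{j+1}<\frac34\Delta_j$.

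For any other index, co-coercivity in the $(I+H)$-norm and strong convexity give
$$\|g_j^\circ-g_{j+1}^\circ\|^2_{(I+H)^{-1}}\le2(\Delta_j-\Delta_{j+1})\le\tfrac14\|g_j^\circ\|^2 .$$
Thus $w_j=g_j-g_{j+1}$, which has $\|w_j\|\ge\|g_j\|$, satisfies
$$\|w_j\|_{(I+H)^{-1}}\le\tfrac12\|w_j\|+\tfrac52\delta\le0.7\|w_j\|.$$
Hence $w_j^\top H(I+H)^{-1}w_j\ge\frac12\|w_j\|^2$. The $w_j$ with indices of equal parity are orthogonal, and $\mathrm{tr}\,H(I+H)^{-1}\le\Gamma$. So there are at most $4\Gamma$ such indices. The method stops after $\widetilde{\mathcal O}(\Gamma)$ iterations. ∎

### C.2 Proof of Lemma 5.1

*Dimension.* By (3.2), each enlargement vector $\nabla F(q)/\sqrt{2\phi_S(q)}$ equals $H^{1/2}e$ for some $\|e\|\le1$. Its distance from the span of the earlier ones exceeds $2$. Let $E$ have the first $j$ vectors $e$ as columns. Then
$$4^j\le\det(E^\top HE)\le\det(I+H)\det(E^\top E)\le e^\Gamma .$$
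So $\dim S\le\Gamma$. There are at most $R^2/32+1$ cuts, and hence $\mathcal O(\ell R^2)$ rounds.

*A good event.* Let $X\sim\pi$ be independent of the run, and put $y=P_SA^{-1}(X-c)$. Let $H_\perp=P_S^\perp HP_S^\perp$ and $N=H_\perp(I+H_\perp)^{-1}$.

Both $N$ and $P_S$ lie between $0$ and $I$ and have trace at most $\Gamma$. Any such matrix $M$ satisfies $\mathbb E_\gamma e^{\|x\|_M^2/4}\le e^{\Gamma/2}$. By (4.1) and a union bound, the following hold in every round, except with negligible probability:
$$F(X),\ \|P_SX\|^2,\ \|X\|_N^2,\ \|P_SZ\|^2,\ \|Z\|_N^2\le\Lambda/50,\qquad|\langle Z,y\rangle|\le\ell\|y\|.\tag{C.1}$$
We work on this event in the next two steps.

*Cuts are valid.* At a cut, write $\phi=\phi_S(q)>\Lambda$ and $a=P_S^\perp\nabla F(q)$. For all $x$,
$$\langle a,x\rangle^2\le2\phi\|x\|_{H_\perp}^2\qquad\text{and}\qquad\langle a,x\rangle^2\le8\phi\|x\|^2 .$$
Since $\|x\|_N^2=\min_{x'}(\|x'\|^2_{H_\perp}+\|x-x'\|^2)$, it follows that $\langle a,x\rangle^2\le10\phi\|x\|_N^2$. Convexity of $\phi_S$ and the identity $P_S^\perp q=P_S^\perp Z$ give
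$$\langle P_S\nabla\phi_S(q),X-q\rangle\le\phi_S(X)-\phi+|\langle a,X-Z\rangle|\le0.03\Lambda-\phi+2\sqrt{\phi\Lambda/5}<0 .$$
So $g$ is defined, and $\sigma:=\langle g,y\rangle\le b$.

*The invariant.* We claim that $\|y\|^2\le\|P_SX\|^2+8n$ throughout. An enlargement increases both sides equally.

Before a cut we have $n\le R^2/32$, so $\|y\|\le R$. The cut replaces $y$ by $y'=y+\theta\sigma w+2g$, and
$$\|y'\|^2\le\|y\|^2+\sigma\big[4+2\theta\langle w,y\rangle+2\theta^2\sigma\|w\|^2\big]+8 .$$
By (C.1), $2\theta|\langle w,y\rangle|\le2(1+\ell)/\ell\le3$ and $\theta\|w\|^2\le1$. Hence $2\theta^2|\sigma|\|w\|^2\le1$, and the bracket lies in $[0,8]$. Since $\sigma\le b$, we get $\|y'\|^2\le\|y\|^2+8(1+b)$, which proves the claim.

Because $b\le\sqrt{\Lambda/50}$, the final state satisfies $\|y\|^2\le R^2/2$, even after an abort.

*No abort.* By Markov's inequality, for all but a negligible set of runs, (C.1) fails with negligible probability over $X$. Such a run satisfies (R2). A unit ball in $\mathbb R^j$ has volume at most $(2\pi)^{j/2}$, so (4.1) gives
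$$\tfrac12\le\pi(\|y\|\le R)\le e^{\Gamma/2}R^{\dim S}\det A .$$
Each cut divides $\det A$ by $1+\theta(1+b)$, and $\theta(1+b)\le1$. Therefore
$$\theta n/2\le-\log\det A\le1+\Gamma/2+\Gamma\log R\le2\Gamma\ell .$$
Thus $n\le4\Gamma\ell^2R<R^2/32$, and the run does not abort.

Finally, a state violating (R1) passes $\ell$ times in a row with probability at most $0.9^\ell$. A union bound over the states proves (R1). ∎

### C.3 The small eigenvalues

**Lemma C.2.** Let $\mu\propto e^{-F}\gamma'$, where $\gamma'$ is a translate of $\gamma$. Assume $F\ge0$ and $0\preceq\nabla^2F\preceq N$. Let $P$ project onto the top $D$ eigenvectors of $N$. With subscripts denoting marginals,
$$\mathrm{KL}(\mu\,\|\,\mu_P\otimes\gamma'_{P^\perp})\le\mathbb E_{\gamma'}[F]\cdot\mathrm{tr}(N)/D .$$

*Proof.* Apply the Gaussian log-Sobolev inequality conditionally on $Px$. The divergence is at most $\frac12\mathbb E_\mu\|P^\perp\nabla F\|^2$. By (3.2), this is at most $\mathbb E_\mu[F]\,\mathrm{tr}(N)/D$. Tilting by $e^{-F}$ lowers the mean of $F$. ∎

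**Lemma C.3.** Suppose $0\preceq\nabla^2\tilde f\preceq N\preceq I$ with $N$ known, and let $G_1=\|\nabla\tilde f(0)\|$. The law $\propto e^{-\tilde f}\gamma$ can be sampled to total variation $\delta<1/4$ with
$$C\log(2+G_1/\delta)+C_\eta((1+\mathrm{tr}N)/\delta)^\eta$$
expected queries.

*Proof.* The condition number is at most $2$, so gradient descent reaches gradient norm $\delta/2$ within the first term. Center as in Section 4. At the price of error $\delta/4$, the target becomes $\mu\propto e^{-F}\gamma$ with $0\le F\le\frac12\|x\|_N^2$.

Let $D$ be the smaller of $\lceil4(1+\mathrm{tr}N)^2/\delta^2\rceil$ and the dimension. By Lemma C.2, the marginal $\mu_{P^\perp}$ is within $\delta/4$ of the standard Gaussian. Draw this component $\xi$ from the Gaussian.

Sample the other $D$ coordinates conditionally, to accuracy $\delta/2$, using Fact 3.3 with exponent $\min\{\eta,1\}/2$. The squared initial gradient is at most $\|\xi\|_N^2$, whose mean is at most $\mathrm{tr}N$. Jensen's inequality gives the expected cost. ∎

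## D Technical bounds

Let $G(z)=\inf\{t>0:z\in t\mathcal K\}$ and $\|v\|_{\mathcal K}=\max\{G(v),G(-v)\}$. Put $K=\Lambda\ell$ and $\widetilde H=A^\top(H+P_S)A$, so that $\nabla^2\Phi\preceq\widetilde H$.

**Lemma D.1.** Assume (R1). Let $\nu=\nu_{\alpha,\beta}$ with $\alpha\in[0,\Lambda]$ and $\beta\in[R^{-2},1]$.

(i) $\gamma(\|v\|_{\mathcal K}>1+t)\le2e^{-t^2/2}$ for $t\ge0$.

(ii) $\nu(\mathcal K^c)\le3K\zeta$, and $\nu(G>1-t)\le2Kt+3K\zeta$ for $t\ge0$.

(iii) $\mathrm{tr}\widetilde H$ and every fixed moment of $\|\nabla h\|$ under $\nu$ are poly.

(iv) $V$ satisfies the hypotheses of Fact 3.2.

*Proof.* (i) The set $\frac12\mathcal K$ contains $\{\Phi(2u)\le\Lambda,\ s\ge-1\}$. Hence
$$\gamma(\tfrac12\mathcal K)\ge0.9\cdot0.84>3/4.\tag{D.1}$$
By comparison with half-spaces, a closed convex set of this measure contains the centered ball of radius $1/2$. So $\mathcal K$ contains the unit ball, and $G$ is $1$-Lipschitz with median at most $1$. Gaussian concentration gives (i).

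(ii) Let $\mu=(2\pi)^{-(d+1)/2}e^{-W}\mathrm dz$. Restricting to $\{\Phi(2u)\le\Lambda,\ |s|\le1\}$ gives $\mu(\frac12\mathcal K)\ge0.6e^{-\Lambda}$.

We have $-s\le3+h$, $\psi(t)\ge(t-1)_+$ and $\Lambda\zeta\le1$. Together these give $-\alpha s-\psi(h/\zeta)\le3\Lambda+1$. Let $\gamma_\beta$ be the Gaussian law with potential $W-\alpha s$. Its normalizing constant is at most $(2\pi)^{(d+1)/2}R^{\Gamma+1}$. Therefore
$$\nu\le e^K\gamma_\beta,\qquad\mu(\mathcal K)\le e^K\mu(\tfrac12\mathcal K).\tag{D.2}$$
By Prékopa's theorem, $t\mapsto\mu(t\mathcal K)$ is log-concave. So $\mu((1-t)\mathcal K)\ge e^{-2Kt}\mu(\mathcal K)$ for $t\le1/2$. Since $\nu\propto\mu$ on $\mathcal K$, we obtain $\nu(1-t<G\le1)\le2Kt$. This bound is trivial for $t>1/2$.

For the mass outside $\mathcal K$, (D.2) and Jensen's inequality give $\beta\,\mathbb E_\nu s^2\le4K+2$. Hence $\alpha+\beta\,\mathbb E_\nu|s|\le K$. The derivative
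$$\partial_sV=\alpha+\beta s-\psi'(h/\zeta)/\zeta$$
has mean zero under $\nu$. Thus $\mathbb E_\nu\psi'(h/\zeta)\le K\zeta$ and $\mathbb E_\nu|\partial_sV|\le2K$.

The first bound gives $\nu(h\ge\zeta)\le K\zeta$. In the coordinates $(u,h)$, the joint density at fixed $u$ is at most the integral of the absolute value of its $h$-derivative. Integrating over $u$ and using the second bound shows that $h$ has density at most $2K$. So $\nu(h>0)\le3K\zeta$.

(iii) Since $\mathcal K$ contains the unit ball, $\Phi(u)\le3\Lambda$ for $\|u\|\le1$. Thus $\|c\pm Au\|^2\le6\Lambda$ for unit $u\in S$, and $\|A\|^2\le6\Lambda$. As $\mathrm{tr}H\le\kappa\Gamma$, the trace of $\widetilde H$ is poly.

By (3.2), $\|\nabla\Phi(u)\|\le\|\widetilde H\|^{1/2}(\sqrt{6\Lambda}+\|u\|_{\widetilde H})$. By (D.2) and Gaussian concentration,
$$\nu\Big(\|u\|_{\widetilde H}>(1+t)R\sqrt{\mathrm{tr}\widetilde H}\Big)\le e^{K-t^2/2}.$$
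Integrating this tail proves (iii).

(iv) The function $V$ is $\mathcal C^2$ and $\beta$-strongly convex. The only possibly unbounded term of $\nabla^2V$ is $\zeta^{-2}\psi''(h/\zeta)\nabla h\nabla h^\top$, which is supported on $\{0\le h\le\zeta\}$. There, (3.2) gives $\|\nabla\Phi\|^2\le2\|\widetilde H\|\Lambda(4+s)$. So $\|\nabla^2V\|$ grows at most linearly in $\|z\|$, while $\|\nabla V\|$ grows at least linearly. ∎

## E Wasserstein results

**Lemma E.1.** Let $D=\min\{d,\lceil8\Xi^4/\epsilon^2\rceil\}$ if $H$ is known, and $D=d$ otherwise. A sample within total variation $\delta=(\epsilon/(\Xi D))^C$ of $p$ can be converted into one with $W_2\le\epsilon$, using one query.

*Proof.* Let $\gamma'=\mathcal N(-\nabla f(0),I)$ and $F(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle$. Then $p\propto e^{-F}\gamma'$ and $\mathbb E_{\gamma'}F\le\Xi^3$. By Jensen's inequality, $p\le e^{\Xi^3}\gamma'$.

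Let $P$ project onto the top $D$ eigenvectors of $H$, so $P=I$ when $D=d$. Lemma C.2 and the conditional Talagrand inequality give
$$W_2(p,\ p_P\otimes\gamma'_{P^\perp})\le\epsilon/2 .$$
Replace the $P^\perp$ component of the sample by a fresh draw from $\gamma'_{P^\perp}$. Project its $P$ component onto the centered ball of radius $\varrho$.

The density bound gives $\mathbb E_p\|Px\|^4\le C(D+\Xi^3)^2$. Under a maximal coupling, the projected component therefore has squared $W_2$ distance from $p_P$ at most
$$8\varrho^2\delta+C(D+\Xi^3)^2/\varrho^2 .$$
This is at most $\epsilon^2/4$ for $\varrho=C'(D+\Xi^3)/\epsilon$, with $C'$ large, and the stated $\delta$. The triangle inequality completes the proof. ∎
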